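# Recovery of physical parameters by weight-penalized augmentation of input-output models with switching-type unmodeled terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a physics-based input-output model and a neural network are connected in parallel and trained together, the network can absorb part of the physics. Orthogonalizing the two components returns the true parameters only if the unknown unmodeled term is orthogonal to the baseline on the data. For dry friction added to a linear baseline, no informative experiment has this property. We remove the requirement for unmodeled terms of switching type: sums of ridge functions of finite variation norm whose nonlinearity is confined to sufficiently thin bands around finitely many unknown hyperplanes. It suffices to penalize the weights of a one-hidden-layer network of unrestricted width, with sigmoidal or absolute-value units, and to minimize the cost globally. For every smooth baseline that is identifiable modulo constants, the physical parameters are then estimated consistently, also in closed loop, under a density condition on the regressors. For one-signed characteristics, such as monotone ones with sigmoidal units, minimum-norm interpolation of any sufficiently dense finite noise-free data set gives the parameters exactly. If the unmodeled term is a finite network of step or absolute-value units, the error under noise is $O(\log N/\sqrt N)$.

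## 1. Introduction

Models derived from physical laws have meaningful parameters, but they usually omit effects such as friction, saturation and contact. Model augmentation compensates by adding an *artificial neural network* (ANN) to the physics-based baseline and estimating both components together. A wide network, however, can imitate on the data any change of the physical parameters. A good fit therefore says little about their values.

Several remedies have been proposed. Bolderman et al. (2022) penalize the distance to nominal parameter values. Kon et al. (2022), Györök et al. (2025a) and Richter and Kilbertus (2026) penalize the overlap between the components. Györök et al. (2025b), our starting point, remove the overlap by construction. Their method recovers the true parameters if the unmodeled term is orthogonal to the baseline regressors on the data, and they leave this condition to experiment design. Another approach selects the correction of smallest norm (Tuo and Wu, 2016; Yin et al., 2021). This defines a decomposition, but not necessarily the physical one. Donati et al. (2025) use a sparse correction from a prescribed dictionary.

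We ask whether joint training can return the true parameters from ordinary experiments, with a network of arbitrary width. We show that it can for a nonparametric class of unmodeled terms. Penalizing the network weights replaces the inner product on the data by the variation norm of the network. In this norm, a nonlinearity confined to thin bands is automatically orthogonal to a smooth baseline, in the sense of James (1947). The estimator is not told the number, position or shape of the bands.

The variation norm and its relation to weight decay are known (Neyshabur et al., 2015; Bach, 2017; Ongie et al., 2020). We use dual certificates, as in sparse recovery of measures (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2013). The role of thin sets resembles Logan's phenomenon (Donoho and Stark, 1989). Certificates have been used to recover finite networks with orthogonal units on the sphere (Akiyama and Suzuki, 2021) and with Gaussian inputs (Zhou and Ge, 2024). Here the target is a competing, unpenalized physical model, the unmodeled term need not be a finite network, and the data distribution is not prescribed.

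The contributions are the following, all for smooth baselines identifiable modulo constants:

- Switching-type terms with sufficiently thin bands are strictly orthogonal to the baseline in the variation norm, whatever their size (Theorem 7).
- For one-signed terms of this type, every sufficiently dense noise-free data set gives exact recovery (Theorem 11).
- For any unmodeled term of finite variation norm, the limit points of the estimate minimize a criterion that does not depend on the input distribution. This gives consistency for switching-type terms (Theorem 15).
- For finite networks of step or absolute-value units, the parametric rate is reached up to a logarithm (Theorem 17).

The results concern approximate global minimizers, not the convergence of a particular optimizer.

Sect. 2 states the problem. Sect. 3 contrasts the two notions of orthogonality. Sect. 4 treats exact recovery, consistency and rates. Sect. 5 solves examples analytically, and Sect. 6 concludes.

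## 2. Problem statement

Consider the data-generating system
$$y_k=f(x_k)+e_k,\qquad f=g_{\theta^*}+\delta,\qquad k=0,\dots,N-1. \tag{1}$$
Here $y_k\in\mathbb R^{n_y}$, the regressor $x_k\in\mathbb R^d$ collects lagged outputs and inputs, and $e_k$ is noise. The baseline model is $g_\theta$, its true parameter is $\theta^*\in\Theta$, and $\delta$ is the unmodeled term.

The operating domain $\mathbb X$ is a nonempty open subset of the ball $\{|x|<R\}$. Samples outside $\mathbb X$ are not used, so we write
$$\langle F,G\rangle_N=\frac1N\sum_{k:\,x_k\in\mathbb X}F(x_k)\cdot G(x_k),\qquad \|F\|_N^2=\langle F,F\rangle_N,$$
and likewise for the sequences $e_k$ and $y_k$.

**Assumption 1.** Either $\Theta$ is compact and convex, or $\Theta=\mathbb R^{n_\theta}$ and $g_\theta(x)=\phi(x)\theta$. The map $(\theta,x)\mapsto g_\theta(x)$ is $C^3$ near $\Theta\times\overline{\mathbb X}$. None of the functions $g_\theta-g_{\theta^*}$ with $\theta\ne\theta^*$, and $\partial_\theta g_{\theta^*}p$ with $p\neq0$, is constant on $\mathbb X$.

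Constants are excluded because the network has a free output bias. To define the network, fix $q\in\{0,1\}$ and let
$$\sigma(t)=\tfrac12\operatorname{sign}(t)\ \text{ if } q=0,\qquad \sigma(t)=\tfrac12|t|\ \text{ if } q=1,$$
with $\operatorname{sign}(0)=0$. In both cases $\sigma^{(q+1)}$ is the unit mass at zero. A *unit* is a pair $\xi=(w,b)\in\Xi=\mathbb S^{d-1}\times[-R,R]$, with output $\sigma_\xi(x)=\sigma(w\cdot x-b)$. Allowing larger biases would only change the output on $\mathbb X$ by a constant. The augmented model is
$$\hat y_k=g_\theta(x_k)+f^{\rm ANN}(x_k),\qquad f^{\rm ANN}=\beta+\int_\Xi\sigma_\xi\,d\mu(\xi), \tag{2}$$
where $\mu$ is an $\mathbb R^{n_y}$-valued measure with total variation $\|\mu\|$. For a finite network, $\mu$ consists of point masses equal to the output weights.

The cost is
$$J_N(\theta,\beta,\mu)=\|y-g_\theta-f^{\rm ANN}\|_N^2+\lambda\|\mu\|. \tag{3}$$
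A *$\zeta$-minimizer* is a model with $J_N\le\inf J_N+\zeta$. The error of a model is denoted by $\Delta=g_\theta+f^{\rm ANN}-f$.

**Remark 2.** By Carathéodory's theorem, every $\mu$ can be replaced on the data by $Nn_y+1$ units without increasing $\|\mu\|$. From this width on, $\zeta$-minimizers of the following training problems are $\zeta$-minimizers of (3).

- *Units $\frac12\tanh$ with an $\ell_1$ penalty on the output weights* ($q=0$). Each such unit is a probability mixture of steps, and each step is a pointwise limit of such units.
- *Absolute-value units with weight decay* $\frac\lambda2\sum_i(|a_i|^2+|w_i|^2)$ on output and input weights ($q=1$). Optimal rescaling of each unit turns this penalty into $\lambda\sum_i|a_i||w_i|$.

ReLU networks with an unpenalized linear bypass reduce to the second case if the bypass is counted as part of a linear-in-the-parameters baseline.

## 3. Orthogonality in the variation norm

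### 3.1 Limits of orthogonality on the data

For $g_\theta=\phi\theta$, the recovery condition of Györök et al. (2025b) is $\sum_k\phi(x_k)^\top\delta(x_k)=0$. Dissipative effects can violate it on every informative data set.

**Proposition 3.** *Let $n_y=1$ and $g_\theta(x)=x\cdot\theta$. Suppose that $(w\cdot x)\delta(x)\le-F|w\cdot x|$ for a unit vector $w$ and some $F>0$. On every noise-free data set whose regressors span $\mathbb R^d$ and satisfy $|x_k|\le R$, the orthogonal-by-construction estimate obeys $|\hat\theta-\theta^*|\ge F/R$.*

**Proof.** The projected network is orthogonal to the regressors, so the normal equation for $\theta$ is $\sum_kx_k(y_k-x_k\cdot\hat\theta)=0$. With $t_k=w\cdot x_k$, this gives
$$\sum_kt_k\,x_k\cdot(\hat\theta-\theta^*)=\sum_kt_k\delta(x_k).$$
The left side has modulus at most $R|\hat\theta-\theta^*|\sum_k|t_k|$. The right side has modulus at least $F\sum_k|t_k|>0$. ∎

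### 3.2 Switching-type unmodeled terms

The *variation norm* $\|F\|_V$ is the infimum of $\|\mu\|$ over all representations $F=\beta+\int\sigma_\xi\,d\mu$ on $\mathbb X$. It vanishes on constants and is infinite if no representation exists. We call $\delta$ *orthogonal to the baseline in this norm* if
$$\|\delta+g_{\theta^*}-g_\theta\|_V\ge\|\delta\|_V\quad\text{for all }\theta\in\Theta. \tag{4}$$
This property involves no data distribution.

Fix distinct hyperplanes $H_j=\{w_j\cdot x=b_j\}$, $j=1,\dots,m$, each of which meets $\mathbb X$, and let $\xi_j=(w_j,b_j)\in\Xi$.

**Definition 4.** The term $\delta$ is of *switching type with half-width $\varepsilon$* if
$$\delta(x)=\beta^*+\sum_{j=1}^m\int\sigma(w_j\cdot x-b_j-s)\,d\nu_j(s) \tag{5}$$
for finite $\mathbb R^{n_y}$-valued measures $\nu_j$ on $[-\varepsilon,\varepsilon]$. It is *one-signed* if each $\nu_j$ is a unit vector $a_j$ times a nonnegative measure. The measure on $\Xi$ corresponding to (5) is denoted by $\mu^*$.

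For $q=0$, each summand is an arbitrary characteristic of bounded variation that is constant on either side of its band. For a scalar output, one-signed then means monotone.

For $q=1$, the slope is an arbitrary function of bounded variation with opposite constant values on the two sides. This normalization fixes which linear term belongs to the baseline. One-signed then means convex or concave.

Until Sect. 4.2, the positive constants $c,C$ depend only on the domain, $q$, the baseline, $\theta^*$ and the hyperplanes. They never depend on the $\nu_j$. For $g_\theta=\phi\theta$ they do not depend on $\theta^*$ either.

Let $s_j(x)=\frac12\operatorname{sign}(w_j\cdot x-b_j)$. For vector-valued polynomials $\ell_j$ of degree at most $q$, consider
$$v=g_\theta-g_{\theta^*}+\beta'+\sum_js_j\ell_j,\qquad [v]=|\theta-\theta^*|+|\beta'|+\sum_j|\ell_j|, \tag{6}$$
where $|\ell_j|$ is the norm of the coefficients.

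**Lemma 5.** *Under Assumption 1, there is a compact set $K\subset\mathbb X\setminus\bigcup_jH_j$ such that $[v]\le C_K\int_K|v|\,dx$ for a constant $C_K$ and all $v$ of the form (6).*

**Proof.** Let $\mathcal G$ be the uniform closure of the functions $(g_\theta-g_{\theta^*})/|\theta-\theta^*|$. Their limits as $\theta\to\theta^*$ have the form $\partial_\theta g_{\theta^*}p$ with $|p|=1$. Hence $\mathcal G$ is a compact set of nonconstant $C^1$ functions.

Each $v/[v]$ has the form $\alpha G+\beta'+\sum_js_j\ell_j$ with $G\in\mathcal G$, $\alpha\ge0$ and $\alpha+|\beta'|+\sum_j|\ell_j|=1$. These functions form a uniformly bounded compact subset of $L^1(\mathbb X)$.

Suppose that one of them vanishes almost everywhere. Near a point of $H_j\cap\mathbb X$ lying on no other hyperplane, $s_j\ell_j$ then agrees almost everywhere with a $C^1$ function, which forces $\ell_j=0$. Thus $\alpha G+\beta'=0$, so $\alpha=0$ and $\beta'=0$, a contradiction.

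The $L^1$ norms are therefore bounded away from zero. By uniform boundedness, this remains true on any $K$ for which $\mathbb X\setminus K$ has sufficiently small measure. ∎

Set $C_1=C_K\operatorname{vol}(K)\sup_{\xi\in\Xi,\,x\in\mathbb X}|\sigma_\xi(x)|$, and fix a compact neighborhood $K'\subset\mathbb X\setminus\bigcup_jH_j$ of $K$. Choose $p_j\in H_j$ and $r>0$ such that the cylinder
$$W_j=\{p_j+tw_j+z:\ |t|\le r,\ z\perp w_j,\ |z|\le r\}$$
lies in $\mathbb X$ and meets no $H_i$ with $i\ne j$. For $d=1$, the variable $z$ is absent. In these coordinates, the hyperplane of a unit with $w\cdot w_j\neq0$ is the graph of
$$t_\xi(z)=\frac{b-w\cdot(p_j+z)}{w\cdot w_j}.$$

Choose open balls $U_j\subset\Xi$ around $\xi_j$, of radius at most one, such that the $2m$ sets $\pm U_j$ are disjoint. Take them so small that every $\xi\in U_j$ satisfies:

- $w\cdot w_j\ge\frac12$, and $|t_\xi(z)|\le r$ for $|z|\le r$;
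- $\frac12\operatorname{sign}(w\cdot x-b)=s_j(x)$ on $K'$ and on every $W_i$ with $i\ne j$.

Since $\sigma_{-\xi}=\pm\sigma_\xi$, mass on $-U_j$ can be moved to $U_j$ without changing the network or increasing $\|\mu\|$. We always do so.

For $\xi\in U_j$, define the remainder
$$\rho_\xi(x)=\sigma_\xi(x)-s_j(x)(w\cdot x-b)^q .$$
It vanishes on $K'$ and on $W_i$ for $i\neq j$. For $q=1$, this splitting and the nonnegativity of its remainder were used by Zhou et al. (2021).

Let $\mu^*$ be carried by $\bigcup_jU_j$. Let $B\subset\Xi$ contain $|\mu|$-almost every unit outside $\bigcup_jU_j$. Collecting the polynomial parts gives
$$\Delta=v+\int_B\sigma_\xi\,d\mu+\int_{B^c}\rho_\xi\,d\mu-\int\rho_\xi\,d\mu^*, \tag{7}$$
with $v$ of the form (6). The last two terms vanish on $K'$. We write $M=|\mu|(B)$ and $d\mu=a(\xi)\,d|\mu|$, where $|a(\xi)|=1$.

We now construct a dual certificate. Fix smooth probability densities $\chi_j$ on $w_j^\perp$, supported in $|z|\le r/2$. Let $4\varepsilon\le r/2$. For smooth functions $\eta_j:\mathbb R\to\mathbb R^{n_y}$ supported in $[-4\varepsilon,4\varepsilon]$ with $|\eta_j|\le1$, set
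$$T_j(p_j+tw_j+z)=(-1)^{q+1}\eta_j^{(q+1)}(t)\chi_j(z),\qquad T=\sum_jT_j,\qquad \hat T(\xi)=\int T\sigma_\xi\,dx .$$

**Lemma 6.** *There is $\varepsilon_0>0$ such that $(w_j,b_j+s)\in U_j$ for $|s|\le\varepsilon_0$, and such that, for $\varepsilon=\varepsilon_0$ and all admissible $\eta_j$:*

*(a) Each $T_j$ annihilates polynomials of degree at most $q$, and $|\int T\cdot(g_\theta-g_{\theta^*})\,dx|\le|\theta-\theta^*|/(32C_1)$.*

*(b) For $\xi\in U_j$, we have $\hat T(\xi)=(w\cdot w_j)^q\int\eta_j(t_\xi(z))\chi_j(z)\,dz$. In particular, $|\hat T(\xi)|\le1$.*

*(c) Outside the sets $\pm U_j$, we have $|\hat T|\le\frac14$.*

**Proof.** Integration by parts gives $\int T_j\cdot F=\int\chi_j\eta_j\cdot\partial_t^{q+1}F$. This vanishes for polynomials of degree at most $q$. For $F=g_\theta-g_{\theta^*}$ its modulus is at most $C\varepsilon|\theta-\theta^*|$. This proves (a) for small $\varepsilon$.

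If $w\cdot w_j>0$, then $\sigma_\xi=(w\cdot w_j)^q\sigma(t-t_\xi(z))$. The same integration by parts shows that $\int T_j\sigma_\xi$ equals the expression in (b). If $w\cdot w_j=0$, the integral is zero, and if $w\cdot w_j<0$, we can pass to $-\xi$. For $\xi\in U_j$ and $i\ne j$, the function $\sigma_\xi$ is a polynomial of degree at most $q$ on $W_i$, so $T_i$ does not contribute. This proves (b).

The same formula shows, for every $\xi$, that
$$\Big|\int T_j\sigma_\xi\Big|\le\int\mathbf 1\{|b-w\cdot(p_j+z)|\le4\varepsilon\}\,\chi_j(z)\,dz .$$
The affine function of $z$ in the indicator vanishes identically only for $\xi=\pm\xi_j$. By compactness, its coefficient vector is bounded away from zero outside $\pm U_j$. Either its slope is bounded below, and the integral is at most $C\varepsilon$, or its constant term dominates, and the integral is zero for small $\varepsilon$. Summing over $j$ proves (c). ∎

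From now on, $\varepsilon_0$ is the constant of Lemma 6.

**Theorem 7 (Automatic orthogonality).** *Let Assumption 1 hold, and let $\delta$ be of switching type with half-width $\varepsilon_0$. Then*
$$\|f-g_\theta\|_V\ \ge\ \|\delta\|_V+\frac{|\theta-\theta^*|}{4C_1}\qquad\text{for all }\theta\in\Theta. \tag{8}$$

**Proof.** Let $(\beta,\mu)$ represent $f-g_\theta$, so that $\Delta=0$ on $\mathbb X$. Take any certificate $T$ from Lemma 6 and put $B=\{\xi:a(\xi)\cdot\hat T(\xi)<\frac12\}$. By Lemma 6(c), this set is admissible in (7). On $K$ we have $v=-\int_B\sigma_\xi\,d\mu$, so Lemma 5 gives $|\theta-\theta^*|\le C_1M$.

Since $|\hat T|\le1$ and $T$ annihilates constants,
$$\|\mu\|-\frac M2\ \ge\ \int\hat T\cdot d\mu=\int T\cdot(f-g_\theta)\,dx\ \ge\ \sum_j\int\eta_j\cdot d\nu_j-\frac{|\theta-\theta^*|}{32C_1}.$$
Hence $\|\mu\|\ge\sum_j\int\eta_j\cdot d\nu_j+|\theta-\theta^*|/(4C_1)$. The supremum of the sum over the $\eta_j$ is $\sum_j\|\nu_j\|\ge\|\delta\|_V$. Taking the infimum over $\mu$ proves (8). ∎

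Thus moving part of the baseline into the network has a cost that is linear in the parameter error, however large $\delta$ is.

## 4. Theoretical analysis

### 4.1 Recovery of the baseline parameters

To use the certificate on a finite data set, we only need the regressors to fill the domain.

**Condition 8.** The data are *$(h,\kappa)$-exciting*, with $h,\kappa>0$, if every open ball of radius $h$ contained in $\mathbb X$ contains at least $\kappa N$ regressors.

**Lemma 9.** *Let Condition 8 hold. For every $x$ at distance more than $3h$ from $\mathbb R^d\setminus\mathbb X$, there are weights $0\le Q_k(x)\le1/(\kappa N)$, measurable in $x$, such that*
$$\sum_kQ_k(x)=1,\qquad\sum_kQ_k(x)x_k=x,\qquad Q_k(x)=0\ \text{ if }|x_k-x|\ge3h .$$
*On the set of these $x$, the operator $QF(x)=\sum_kQ_k(x)F(x_k)$ satisfies*
$$|QF|\le\kappa^{-1/2}\|F\|_N,\qquad\int|Q\sigma_\xi-\sigma_\xi|\,dx\le Ch,\qquad|(Q-I)(g_\theta-g_{\theta^*})|\le Ch|\theta-\theta^*|. \tag{9}$$

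**Proof.** For a unit vector $n$, let $\bar x_n$ be the centroid of the regressors in the ball of radius $h$ around $x+2hn$. Then $n\cdot(\bar x_n-x)>0$. Consequently, no hyperplane separates $x$ from the finitely many centroids, and $x$ is a convex combination of them. Expanding the centroids gives admissible weights. The admissible weight vector of least norm is measurable in $x$.

The first bound in (9) follows from Jensen's inequality. The second holds because $Q$ reproduces affine functions, so the bounded integrand vanishes at distance $3h$ or more from the hyperplane of $\xi$. The third follows from Assumption 1. ∎

An approximate certificate would give only approximate recovery. In the next lemma, the signs of $T$ keep the certificate exact after discretization.

**Lemma 10.** *Let Assumption 1 hold. There is $h_0>0$ with the following property. Let $\delta$ be one-signed and of switching type with half-width $\varepsilon_0$, and let the data be $(h_0,\kappa)$-exciting. Then every model (2) has a decomposition (7) with $a(\xi)\cdot a_j\ge\frac12$ on $U_j\setminus B$ and*
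$$c\,([v]+M)\ \le\ \|\mu\|-\|\mu^*\|+C\kappa^{-1/2}\|\Delta\|_N. \tag{10}$$

**Proof.** Write $\varepsilon=\varepsilon_0$. Take $\eta_j=a_j\eta$, where $\eta$ is smooth, even and nonincreasing on $[0,\infty)$. Let $\eta$ equal $1$ on $[0,2\varepsilon]$, $\frac12$ at $3\varepsilon$, and $0$ beyond $4\varepsilon$. Let it be concave on $[0,3\varepsilon]$ and convex on $[3\varepsilon,\infty)$.

Take $h$ small. In particular, let $3h<\varepsilon$, and let the closed $3h$-neighborhood of $K$ lie in $K'$. Put $\hat T^Q(\xi)=\int T\,Q\sigma_\xi\,dx$. By (9), $|\hat T^Q-\hat T|\le Ch$. Hence $|\hat T^Q|<\frac12$ outside the sets $\pm U_j$.

*Step 1: the discrete certificate.* For $\xi\in U_j$, the terms $T_i$ with $i\ne j$ still do not contribute. We can therefore write $\hat T=a_j\tau$ and $\hat T^Q=a_j\tau^Q$, where $0\le\tau\le1$ and $\tau^Q\ge-Ch>-\frac12$.

The hyperplanes of the units of $\mu^*$ in $U_j$ are at distance at least $\varepsilon$ from the support of $T_j$. For these units $Q\sigma_\xi=\sigma_\xi$ on that support, so $\tau^Q=\tau=1$.

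We claim that $\tau^Q\le1$ on all of $U_j$. For $q=0$, this follows from $\int|T_j|=2$ and $|Q\sigma_\xi|\le\frac12$.

For $q=1$, convexity gives $Q\sigma_\xi\ge\sigma_\xi$, with equality at distance $3h$ or more from the hyperplane of $\xi$. Moreover, $\eta''\chi_j\le0$ outside the compact set
$$S=\{3\varepsilon\le|t|\le4\varepsilon,\ |z|\le r/2\}.$$
Hence $\tau^Q\le\tau\le1$ if the hyperplane stays at distance at least $3h$ from $S$.

By Lemma 6(b), $\tau=1$ requires $w=w_j$ and $|t_\xi|<3\varepsilon$, and such a hyperplane misses $S$. By compactness of $\overline{U_j}$, there is therefore $c>0$ such that, for all small $h$, we have $\tau\le1-c$ whenever the hyperplane passes within $3h$ of $S$. In that case $\tau^Q\le1-c+Ch\le1$. This proves the claim.

*Step 2: the inequality.* Let $B=\{\xi:a(\xi)\cdot\hat T^Q(\xi)<\frac12\}$. This set is admissible in (7). Since $-\frac12<\tau^Q\le1$, we have $a(\xi)\cdot a_j\ge\frac12$ on $U_j\setminus B$.

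Step 1 gives $|\hat T^Q|\le1$ and $\int T\cdot Q\delta=\|\mu^*\|$. Using $f^{\rm ANN}=\delta+\Delta-(g_\theta-g_{\theta^*})$, Lemma 6(a) and (9), we obtain for small $h$
$$\|\mu\|-\frac M2\ \ge\ \int T\cdot Qf^{\rm ANN}\,dx\ \ge\ \|\mu^*\|-C\kappa^{-1/2}\|\Delta\|_N-\frac{[v]}{16C_1}. \tag{11}$$

On $K$ we have $|Qv-v|\le Ch[v]$. For small $h$, Lemma 5 thus gives
$$[v]\le2C_K\int_K|Qv|\,dx. \tag{12}$$
Also, $Qv=Q\Delta-\int_BQ\sigma_\xi\,d\mu$ on $K$. Therefore $[v]\le2C_1M+C\kappa^{-1/2}\|\Delta\|_N$. Inserting this into (11) yields
$$\frac M4+\frac{[v]}{16C_1}\le\|\mu\|-\|\mu^*\|+C\kappa^{-1/2}\|\Delta\|_N .$$
Any $h$ satisfying the smallness requirements above serves as $h_0$. ∎

**Theorem 11 (Exact recovery).** *Let Assumption 1 hold, and let $\delta$ be one-signed and of switching type with half-width $\varepsilon_0$. Suppose that $e_k\equiv0$ and that every open ball of radius $h_0$ in $\mathbb X$ contains a regressor. Then every model (2) that reproduces the data in $\mathbb X$ and has $\|\mu\|\le\|\mu^*\|$ satisfies $\theta=\theta^*$. In particular, this holds for every interpolating model with smallest $\|\mu\|$.*

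**Proof.** Apply (10) with $\kappa=1/N$ and $\|\Delta\|_N=0$. The last statement follows because the true system interpolates the data. ∎

The radius $h_0$ does not depend on the network width or on the characteristics inside the bands. Further data cannot destroy the condition of Theorem 11, whereas one additional sample can destroy orthogonality on the data.

### 4.2 Consistency analysis

**Condition 12 (Noise and excitation).** There is a filtration $(\mathcal F_k)$ such that $x_k$ is $\mathcal F_{k-1}$-measurable, $e_k$ is $\mathcal F_k$-measurable, and the following hold.

(a) $\mathbb E[\exp(p\cdot e_k)\mid\mathcal F_{k-1}]\le\exp(\sigma_e^2|p|^2/2)$ for all $p$.

(b) For some integer $n\ge1$, the law of $x_k$ given $\mathcal F_{k-n}$ has a density on $\mathbb X$ between $\pi_k$ and a constant $\bar\pi$. Here $\pi_k\ge0$ is $\mathcal F_{k-n}$-measurable, and $\liminf_NN^{-1}\sum_{k<N}\pi_k\ge\underline\pi$ almost surely, for a constant $\underline\pi>0$.

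**Remark 13.** Neither stationarity nor open-loop operation is required. For example, let $f$ be locally bounded, and let the input be a locally bounded function of $(y_{k-1},x_{k-1})$ plus a dither. Let the noise and the dither be independent i.i.d. sequences with bounded, continuous, positive densities. After finitely many steps, every entry of the regressor has been newly generated from a shift of one of these densities. Then (b) holds whenever the trajectory spends a fixed positive fraction of time in some bounded set, with $\pi_k$ a multiple of the indicator of such a visit.

From here on, constants may also depend on $\delta$ and on the constants in Condition 12. Put $\omega=\omega_N=\sqrt{\log N/N}$.

**Lemma 14.** *Let Assumption 1 and Condition 12 hold. Almost surely, each of the following holds for all large $N$.*

*(a) Simultaneously over any deterministic family, of size polynomial in $N$, of scalar functions $F$ and numbers $\Lambda>0$,*
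$$\|F\|_N\le\Lambda\ \Rightarrow\ |\langle e,F\rangle_N|\le C\Lambda\omega, \tag{13}$$
$$0\le F\le1\ \Rightarrow\ c\int_{\mathbb X}F-C\omega^2\le\langle F,1\rangle_N\le C\int_{\mathbb X}F+C\omega^2. \tag{14}$$

*(b) For each fixed $h>0$, the data are $(h,\kappa(h))$-exciting, with a deterministic $\kappa(h)>0$.*

*(c) We have $\sup_\xi|\langle e,\sigma_\xi\rangle_N|\le C\omega$, and $|\langle e,v\rangle_N|\le C\omega[v]$ for all $v$ of the form (6).*

**Proof.** Extend $F$ by zero outside $\mathbb X$. For each coordinate $i$ and each real $s$, the process
$$\exp\sum_k\big(se_k^{(i)}F(x_k)-s^2\sigma_e^2F(x_k)^2/2\big)$$
is a supermartingale. Markov's inequality gives (13) with failure probability $O(N^{-A})$, where $A$ can be made arbitrarily large by increasing $C$.

On $[0,1]$ we have $\exp(t)\le1+2t$ and $\exp(-t)\le1-t/2$. Hence, along each residue class of $k$ modulo $n$, both $\exp\sum_k(F(x_k)-2\bar\pi\int F)$ and $\exp\sum_k(\frac12\pi_k\int F-F(x_k))$ are supermartingales. Markov's inequality, a union bound and the Borel–Cantelli lemma now give (a). Similarly, $\max_{k<N}|e_k|\le C\sqrt{\log N}$ for large $N$.

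For (b), apply (14) to the indicators of finitely many balls of radius $h/2$ in $\mathbb X$, chosen so that each ball of radius $h$ in $\mathbb X$ contains one of them.

For (c), apply (13) on an $N^{-3}$-net of $\Xi$. If $q=1$, passing to the nearest net point changes $\sigma_\xi$ by at most $CN^{-3}$. If $q=0$, it changes $\sigma_\xi$ only in a slab of width $CN^{-3}$ around the hyperplane of that net point. By (14), this slab contains at most $C\log N$ regressors. In both cases the change in $\langle e,\sigma_\xi\rangle_N$ is $o(\omega)$.

The bound for $v$ follows by applying (13) to the functions $1$, $s_j$ and $s_jx^{(i)}$, and to the entries of $\partial_\theta g_\theta$. If $g_\theta$ is nonlinear in $\theta$, we use an $N^{-3}$-net of $\Theta$ and integrate along the segment from $\theta^*$ to $\theta$. ∎

**Theorem 15 (Consistency).** *Let Assumption 1 and Condition 12 hold, and let $\|\delta\|_V<\infty$. Let $\hat\theta_N$ belong to a $\zeta_N$-minimizer of (3), where $\lambda_N\to0$ and $\omega_N+\zeta_N=o(\lambda_N)$. Then the following hold almost surely.*

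*(a) The sequence $\hat\theta_N$ is bounded, and each of its limit points minimizes $\theta\mapsto\|f-g_\theta\|_V$.*

*(b) If $\delta_0$ is of switching type with half-width $\varepsilon_0$, then*
$$\limsup_{N\to\infty}|\hat\theta_N-\theta^*|\le8C_1\|\delta-\delta_0\|_V .$$
*In particular, $\hat\theta_N\to\theta^*$ if $\delta$ itself is of this type, whether or not it is one-signed.*

**Proof.** Let $(\theta^\circ,\beta^\circ,\mu^\circ)$ be any model that equals $f$ on $\mathbb X$. Comparing its cost with that of the estimate gives
$$\|\Delta\|_N^2+\lambda\|\hat\mu\|\le\lambda\|\mu^\circ\|+2\langle e,\Delta\rangle_N+\zeta. \tag{15}$$

Fix a representation $(\beta^*,\mu^*)$ of $\delta$. Write $\Delta=v+\int\sigma_\xi\,d(\hat\mu-\mu^*)$, with $v$ of the form (6) and all $\ell_j=0$. Inequality (12) uses only Lemmas 5 and 9. Together with (9) and Lemma 14(b), it gives
$$[v]\le C\|v\|_N\le C(1+\|\Delta\|_N+\|\hat\mu\|).$$
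By Lemma 14(c), the last two terms of (15) are therefore at most $o(\lambda)(1+\|\Delta\|_N+\|\hat\mu\|)$. It follows that $\|\Delta\|_N\to0$, that $\limsup\|\hat\mu\|\le\|\mu^\circ\|$, and that $[v]$ is bounded.

Let $\theta^\infty$ be a limit point of $\hat\theta_N$. Along a further subsequence, $\hat\beta$ converges, and $\hat\mu$ converges weakly-$*$ to some $\mu^\infty$ with $\|\mu^\infty\|\le\|\mu^\circ\|$. Let $\Delta^\infty$ be the error of the limit model.

For a continuous function $T$ with compact support in $\mathbb X$, the map $\xi\mapsto\int T\sigma_\xi$ is continuous. Hence $\int T\cdot\Delta\to\int T\cdot\Delta^\infty$. On the other hand, (9) gives
$$\Big|\int T\cdot\Delta\Big|\le C_T\big(\kappa(h)^{-1/2}\|\Delta\|_N+h\big).$$
Letting $N\to\infty$ and then $h\to0$ shows that $\Delta^\infty=0$ almost everywhere.

Since $\sigma(0)=0$, the value of a network at any point is the limit of its averages over small balls. Thus $\Delta^\infty=0$ everywhere on $\mathbb X$, and $\|f-g_{\theta^\infty}\|_V\le\|\mu^\circ\|$. The comparison model was arbitrary, which proves (a).

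For (b), put $\tau=\|\delta-\delta_0\|_V$. Theorem 7 applied to $\delta_0$, the triangle inequality and (a) give
$$\|\delta_0\|_V+\frac{|\theta^\infty-\theta^*|}{4C_1}-\tau\ \le\ \|f-g_{\theta^\infty}\|_V\ \le\ \|\delta\|_V\ \le\ \|\delta_0\|_V+\tau.\qquad ∎$$

By (a), property (4) is necessary for consistency, and it is sufficient if the inequality is strict for $\theta\neq\theta^*$. For polynomial baselines, the bands need only be thin relative to the explored region.

**Corollary 16.** *Let $q=0$, and let the columns of $\phi$ be linearly independent homogeneous polynomials of positive degree. Let $\delta(x)=\sum_{j=1}^m\psi_j(w_j\cdot x)$, with pairwise nonparallel unit vectors $w_j$ and functions $\psi_j$ of bounded variation on $\mathbb R$. Let $\mathbb X=\{|x|<R\}$ with $R\ge1$. Under Condition 12 and the tuning of Theorem 15, almost surely*
$$\limsup_{N\to\infty}|\hat\theta_N-\theta^*|\le\frac CR\sum_j\operatorname{Var}\big(\psi_j;\ |t|>cR\big),$$
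*where $\operatorname{Var}$ is the total variation and $c,C$ depend only on $\phi$ and the $w_j$. If $\delta$ is a finite one-hidden-layer $\tanh$ network, the bound is exponentially small in $R$.*

**Proof.** Values at jumps are almost surely not sampled, so we may take them to be midpoints. Rescale $x$ to the unit ball. This preserves $\|\cdot\|_V$ and multiplies each parameter by a power $R^i$ with $i\ge1$. Apply Theorem 15(b) with $H_j=w_j^\perp$, letting $\delta_0$ retain the variation inside the bands. ∎

### 4.3 Rate of convergence

**Theorem 17.** *Let Assumption 1 and Condition 12 hold, and let the estimate be a $\lambda_N^2$-minimizer of (3). There is a constant $C$, independent of the network width, such that the following hold almost surely for all large $N$.*

*(a) If $\delta$ is one-signed and of switching type with half-width $\varepsilon_0$, and $\lambda_N\ge C\omega_N$, then*
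$$|\hat\theta_N-\theta^*|\le C(\lambda_N+\omega_N/\lambda_N).$$

*(b) If $\delta$ is a finite network with units $\xi_1,\dots,\xi_m$, whose hyperplanes are distinct and meet $\mathbb X$, and $\lambda_N\ge C\log N/\sqrt N$, then*
$$|\hat\theta_N-\theta^*|+\|\Delta\|_N\le C\lambda_N .$$
*Moreover, at every $x\in\mathbb R^d\setminus\bigcup_jH_j$, including points outside $\mathbb X$, the estimated network (2) satisfies $|f^{\rm ANN}(x)-\delta(x)|\le C_x\lambda_N\sqrt{\log N}$.*

**Proof.** Lemma 10 applies in both cases, with $\kappa=\kappa(h_0)$. Let $Z$ be the right side of (10) for the estimate. Then $[v]+M\le CZ$ and $\|\hat\mu\|\le\|\mu^*\|+Z$. Inequality (15), with the true system as comparison model, becomes
$$\|\Delta\|_N^2+\lambda Z\le C\lambda\|\Delta\|_N+2\langle e,\Delta\rangle_N+\lambda^2. \tag{16}$$

By (7) and Lemma 14(c), $\langle e,\Delta\rangle_N\le C\omega(1+Z)$. If $\lambda/\omega$ is large enough, (16) gives $\lambda Z\le C(\lambda^2+\omega)$, which proves (a).

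In case (b), the last term of (7) vanishes, and we estimate the remainders more carefully. Put $\bar\lambda=\log N/\sqrt N$. For $\xi\in U_j$, let $D=D(\xi)=\max(|\xi-\xi_j|,\bar\lambda^2)$.

*Step 1: single remainders.* On $\mathbb X$, the function $\rho_\xi$ is bounded by $CD^q$ and is supported in the slab $|w_j\cdot x-b_j|\le CD$. By (14), applied to dyadic widths, this slab contains at most $CDN$ regressors. Thus (13) gives
$$|\langle e,\rho_\xi\rangle_N|\le C\omega D^{q+1/2}. \tag{17}$$

The coefficient vector of the affine function $t_\xi$ has norm at least $c|\xi-\xi_j|$. Therefore
$$\int_{W_j}|\rho_\xi|\,dx=\frac{(w\cdot w_j)^q}{q+1}\int_{|z|\le r}|t_\xi(z)|^{q+1}dz\ \ge\ c|\xi-\xi_j|^{q+1}.$$
Apply (14) to $\mathbf 1_{W_j}|\rho_\xi|/(CD^q)$. Since $\omega^2=o(\bar\lambda^2)$, we get
$$\langle\mathbf 1_{W_j}|\rho_\xi|,1\rangle_N\ge cD^{q+1}\qquad\text{if }|\xi-\xi_j|\ge\bar\lambda^2. \tag{18}$$

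Both bounds are first obtained on $N^{-3}$-nets of the respective sets of units. They extend to all units as in Lemma 14. For $q=0$, the errors of this extension are $C(\log N)^{3/2}/N=C\omega\bar\lambda$ in (17) and $C\omega^2=o(\bar\lambda^2)$ in (18). For $q=1$, they are at most $CN^{-3}\sqrt{\log N}$. All of them are absorbed.

*Step 2: sums of remainders.* Let $A_{jl}$ be the set of $\xi\in U_j\setminus B$ with $|\xi-\xi_j|\ge\bar\lambda^2$ and $2^{-l-1}<D\le2^{-l}$. At most $C\log N$ of these sets are nonempty. Put
$$P_{jl}=\mathbf 1_{W_j}\int_{A_{jl}}|\rho_\xi|\,d|\hat\mu|\ \ge0 .$$
The support of $P_{jl}$ contains at most $C2^{-l}N$ regressors. By (18) and the Cauchy–Schwarz inequality,
$$c\,2^{-l(q+1)}|\hat\mu|(A_{jl})\le\langle P_{jl},1\rangle_N\le C2^{-l/2}\|P_{jl}\|_N .$$
Hence $\int_{A_{jl}}D^{q+1/2}\,d|\hat\mu|\le C\|P_{jl}\|_N$. Nonnegativity gives $\sum_l\|P_{jl}\|_N^2\le\|\sum_lP_{jl}\|_N^2$.

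Almost surely, no regressor in $\mathbb X$ lies on $H_j$. At any $x\notin H_j$, all values $\rho_\xi(x)$ with $\xi\in U_j$ have the same sign. Indeed, $\rho_\xi\ge0$ if $q=1$, and $s_j\rho_\xi\le0$ if $q=0$. Furthermore, $a(\xi)\cdot a_j\ge\frac12$ on $U_j\setminus B$, and the remainders from the other $U_i$ vanish on $W_j$. At the regressors, (7) therefore gives
$$\sum_lP_{jl}\le2\Big|\int_{B^c}\rho_\xi\,d\hat\mu\Big|\le2|\Delta|+CZ .$$
Summing over $l$ and $j$, and adding the units with $|\xi-\xi_j|<\bar\lambda^2$, we obtain
$$\int_{B^c}D^{q+1/2}\,d|\hat\mu|\le C\sqrt{\log N}\,(\|\Delta\|_N+Z)+\bar\lambda(\|\mu^*\|+Z). \tag{19}$$

*Step 3: conclusion.* By (7), Lemma 14(c), (17) and (19),
$$\langle e,\Delta\rangle_N\le C\bar\lambda(\|\Delta\|_N+Z)+C\bar\lambda^2 .$$
If $\lambda/\bar\lambda$ is large enough, (16) yields $\|\Delta\|_N^2+\frac12\lambda Z\le C\lambda\|\Delta\|_N+C\lambda^2$. Hence $\|\Delta\|_N+Z\le C\lambda$, which proves the first claim.

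After subtracting $g_{\hat\theta}-g_{\theta^*}$, identity (7) holds on all of $\mathbb R^d$. For fixed $x\notin\bigcup_jH_j$, we have $\rho_\xi(x)=0$ for $\xi$ near $\xi_j$, and thus $|\rho_\xi(x)|\le C_xD^{q+1/2}$. The second claim now follows from (19). ∎

The best choices of $\lambda_N$ give the rate $(\log N/N)^{1/4}$ in (a) and $\log N/\sqrt N$ in (b). We do not claim that the rate in (a) is optimal. In (b), the choice $\lambda_N=(\log N)^2/\sqrt N$ requires no knowledge of the system. The proof only compares the estimate with the true system, so in (b) any width of at least $m$ suffices.

## 5. Identification examples

The following examples use $q=0$ and are solved analytically.

### 5.1 Academic examples

For one band and a linear baseline, the admissible width can be computed. Let $n_y=1$, $\mathbb X=\{|x|<R\}$, $g_\theta(x)=x\cdot\theta$ and $\delta(x)=\psi(w\cdot x)$ with $|w|=1$. Suppose that $\psi$ has finite total variation $V_0$, of which $\tau$ lies outside $[-\varepsilon,\varepsilon]$.

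A step unit varies by at most one along any line. Hence $\|F\|_V$ is at least the variation of $F$ along any diameter. Take the diameter with unit direction $n$, where $\alpha=w\cdot n>2\varepsilon/R$. Its part inside the band has length $2\varepsilon/\alpha$. With $p=\theta^*-\theta$, it follows that
$$\|f-g_\theta\|_V\ge V_0-2\tau+|p\cdot n|\,(2R-4\varepsilon/\alpha).$$
Since $\|\delta\|_V\le V_0$, every limit point in Theorem 15 satisfies
$$|p\cdot n|\le\frac{\tau}{R-2\varepsilon/\alpha}. \tag{20}$$

If $\tau=0$ and $\varepsilon<R/2$, the admissible directions span $\mathbb R^d$, so the estimate is consistent. The threshold $R/2$ is sharp. For $d=1$ and a ramp of slope one on $[-\varepsilon,\varepsilon]$, we have
$$\|f-g_\theta\|_V=2\varepsilon|1+p|+2(R-\varepsilon)|p|.$$
For $R/2<\varepsilon<R$, this is minimized only at $p=-1$.

Nonlinearities spread over the whole domain may thus be only partly separated from the baseline. The static example of Györök et al. (2025b) has $g_\theta=\theta_1u+\theta_3u^3$ and $\delta=\theta_0+\theta_2u^2$. On $(-R,R)$, symmetrization gives
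$$\|f-g_\theta\|_V=\int_{-R}^R\max\big(|2\theta_2u|,\,|p_1+3p_3u^2|\big)\,du .$$
The minimizers have $p_1=0$ and $|p_3|\le2|\theta_2|/(3R)$. Theorem 15 therefore recovers $\theta_1$ without any symmetry of the input density, but it does not determine $\theta_3$. Their method recovers both parameters from a symmetric input.

### 5.2 Physics-motivated example

The mass-spring-damper system of Györök et al. (2025b) has a linear baseline in $x_k=(y_{k-1},y_{k-2},u_{k-1})$. Its unmodeled term is the Stribeck friction
$$\delta(x_k)=-\theta_4\big(F_C+(F_S-F_C)\exp(-|v_k|/v_S)\big)\operatorname{sign}(v_k),\qquad v_k=\frac{y_{k-1}-y_{k-2}}{T_s},$$
where $\theta_4>0$ and $F_S\ge F_C>0$. Let $\mathbb X$ be the ball of radius $R$, so that the velocities in $\mathbb X$ range up to $v_{\max}=\sqrt2R/T_s$.

By Proposition 3, the orthogonal-by-construction estimate has error at least $\theta_4F_C/R$ on every informative noise-free data set in $\mathbb X$. Under Condition 12 the same bound holds asymptotically, because the noise adds $o(N)$ to the normal equation while $\sum_k|t_k|\ge cN$.

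For the penalized estimate, use (20) with $\varepsilon=R/4$ and $\tau=2\theta_4(F_S-F_C)\exp(-v_{\max}/(4v_S))$. A bisector $n$ of $w$ and one of $\pm p$ satisfies $\alpha\ge1/\sqrt2$ and $|p\cdot n|\ge|p|/\sqrt2$. Hence $|p|\le5\tau/R$. Under the conditions of Theorem 15, almost surely
$$\limsup_{N\to\infty}|\hat\theta_N-\theta^*|\le\frac{10\,\theta_4(F_S-F_C)}R\exp\Big(-\frac{v_{\max}}{4v_S}\Big).$$

Take their values $F_C=0.8$ N, $F_S=1.2$ N and $v_S=0.02$ m/s, and let $v_{\max}=1$ m/s. This upper bound is then less than $2\cdot10^{-5}$ times the lower bound for the orthogonal estimate. For pure Coulomb friction, $F_S=F_C$, the term $\delta$ is a single unit, and Theorems 11 and 17(b) apply for every $R$.

## 6. Conclusion

For switching-type unmodeled terms with sufficiently thin bands, a standard weight penalty separates an arbitrarily wide shallow network from a smooth identifiable baseline. The experiment only has to explore the operating domain. The estimate is consistent for arbitrary characteristics of finite variation norm inside the bands. It is exact on dense noise-free data for one-signed characteristics, and it converges at a nearly parametric rate for finite networks.

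The analysis assumes approximate global minimization. Apart from Sect. 5, it does not quantify how the constants depend on the dimension or on the separation of the hyperplanes. Deep networks, curved switching surfaces and models with unmeasured states remain open.
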